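# Which Percentile Objectives Are Tractable? A Classification for Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A percentile measure scores a policy by a weighted average of the percentiles of its value under a prior over MDPs. Chen and Bowling showed that measures with a non-increasing, piecewise Lipschitz density can be optimized to error $\epsilon$ in time polynomial in the problem size and $1/\epsilon$. They conjectured that some form of this condition is necessary. We prove the conjecture and find the exact condition. Unless NP = RP, such an algorithm exists for sampled priors if and only if the measure has a non-increasing density and gives the lowest $\tau$ fraction of percentiles weight $O(\tau^\alpha)$ for some $\alpha>0$. For explicitly listed priors we classify all percentile measures. Under transition uncertainty, any violation of monotonicity inside $(0,1)$ makes a constant error NP-hard. Under reward uncertainty there are three regimes: fully polynomial, polynomial for each fixed error, and quasi-polynomial. The Exponential Time Hypothesis separates them, and shows that our running-time exponents are nearly optimal for every non-monotone Hölder measure and every measure with an interior atom.

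## 1 Introduction

A policy computed from limited data must perform well in an environment that is only partly known. A prior over Markov decision processes (MDPs) describes this uncertainty, and it turns the value of each policy into a random variable. The designer must then decide which parts of its distribution matter. A clinician may care most about the patients who respond worst. An analyst who distrusts the tails of the prior may prefer a median or a trimmed mean.

Chen and Bowling [10] expressed such preferences as measures over percentiles. Their main result (Theorem 3 of [10]) is that a non-increasing, piecewise Lipschitz density can be optimized efficiently for any prior that can be sampled. At the other extreme, optimizing a single percentile is NP-hard [12]. They conjectured that a form of their sufficient condition is also necessary. Hardness of one objective does not settle this, since a measure may violate monotonicity only slightly, or on a tiny interval, or may have neither atoms nor a density.

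In this paper we prove hardness for every fixed measure that is not non-increasing on $(0,1)$. We show that any such measure has a window of percentiles in which it strictly prefers Gaussian noise to no noise. We then build MDPs in which every policy has a nearly Gaussian value with the same mean, and in which the variance records how well the policy solves a constraint problem. This one construction proves the conjecture, gives constant-error hardness under transition uncertainty, and gives a nearly optimal running-time lower bound under reward uncertainty. Together with algorithms and a separate reduction for atoms, it replaces the sufficient condition of [10] by a necessary and sufficient one.

## 2 Background

We first fix the model, then review earlier work and the hardness results we use.

### 2.1 Markov Decision Processes

An **MDP** $\mathcal M=\langle S,A,R,P,H\rangle$ has finite state and action sets, rewards $R:S\times A\to[0,1]$, dynamics $P$ (including the initial distribution), and $H$ decision steps. As in [10], a policy may randomize and may depend on past states and actions, but it does not observe rewards. We normalize its value to

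$$V^\pi_{\mathcal M}=\frac1H\,\mathbb E\Big[\sum_{t=1}^H R(s_t,a_t)\Big]\in[0,1].$$

An error $\epsilon$ here is an error $H\Delta\epsilon$ in total reward when rewards have range $\Delta$. Appending zero-reward steps only rescales values, so a lower bound for one horizon holds for every larger fixed horizon.

### 2.2 MDPs with Parameter Uncertainty

The MDP is drawn once from a prior. We study the two settings of [10].

- **(R) Reward uncertainty.** The dynamics are known, and $H$ is part of the input, in unary.
- **(T) Transition uncertainty.** Both rewards and dynamics are uncertain, and $H\ge2$ is a constant.

A **listed** prior is uniform on an explicit list of $K$ MDPs, with repetitions allowed. Here $n$ is the bit length of the list. A **sampled** prior is accessed through independent draws, each of bit length at most $n$.

In both settings $V^\pi_{\mathcal M}=\langle c_{\mathcal M},x^\pi\rangle$, where $x^\pi$ ranges over a polytope $\mathcal X\subset\mathbb R^d$ of polynomial description. In (R), $x^\pi$ lists the state–action probabilities at each step. In (T), it lists for each history the product of the policy's action probabilities along that history, as in the sequence form [16]. A policy can be recovered from any $x\in\mathcal X$ in polynomial time.

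**Risk Objectives.** Non-increasing weights give the spectral risk measures of Acerbi [2], which are concave in the return. On finitely many scenarios they can be optimized by linear programming [18]. Failure of concavity does not by itself imply hardness: the best case over a list is easy to maximize. Benyamine et al. [7] characterize the risk measures over uncertain MDPs that admit dynamic programming, whereas we ask which admit any efficient algorithm. With uncertain transitions and an unbounded horizon, even the expectation is NP-hard to optimize [20], which explains the restriction in (T).

**Sparse Approximation.** Our general algorithm adapts the sampling method of Althöfer [3] and Lipton, Markakis and Mehta [17]. Like Barman [6], we follow enumeration with a convex program. The closest algorithmic work is by Cheng et al. [11], who optimize over a simplex. They obtain running-time exponent $O(\epsilon^{-2}\log(1/\epsilon))$ for Lipschitz, noise-stable objectives such as a trimmed mean, and a quasi-polynomial scheme without stability.

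**Hardness of Particular Objectives.** Cheng et al. also give lower bounds for particular objectives. Castiglioni, Celli and Gatti [9] prove a quasi-polynomial lower bound for approximately satisfying a largest subsystem of linear inequalities, a close relative of optimizing one percentile. Section 6 is a result of that kind. Our main contribution, in Section 5, treats an arbitrary objective fixed in advance.

### 2.3 Agreement Problems

An **agreement instance** consists of a multigraph with $m$ edges and no loops or isolated vertices, finite sets $A$ and $\Sigma$, and a map $f_{e,u}:A\to\Sigma$ for each edge $e$ and endpoint $u$. An assignment gives each vertex $u$ an action $a_u$. It satisfies $e=\{u,v\}$ if $f_{e,u}(a_u)=f_{e,v}(a_v)$. To **$\delta$-solve** a satisfiable instance is to find an assignment violating fewer than $\delta m$ edges.

Any constraint problem of arity at most $r$ has this form. Create a vertex for each variable, whose actions are its values, and one for each constraint, whose actions are its satisfying tuples. Repeat actions to equalize their number. Join each constraint to its variables by edges that check consistency. Violating a $\delta$ fraction of the edges violates at most an $r\delta$ fraction of the constraints.

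We state two published results in this form. The Exponential Time Hypothesis (ETH) excludes deciding 3-SAT with $n_0$ clauses in time $2^{o(n_0)}$ [15].

**Theorem 1** (Dinur [13], with the degree reduction of [19]). *There are constants $\delta\in(0,1)$, $D$ and $c_0$, and a polynomial-time map from 3-SAT formulas with $n_0$ clauses to agreement instances with $m=O(n_0\log^{c_0}n_0)$, $|A|=7$, $\Sigma=\{0,1\}$ and degrees at most $D$. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, every assignment violates at least $\delta m$ edges.*

**Theorem 2** (Guruswami, Lin, Ren, Sun and Wu [14, Theorem 1.2]). *Under ETH there is $\delta\in(0,1)$ such that, for every $c>0$ and computable $f$, satisfiable agreement instances of size $n$ with $m$ edges cannot be $\delta$-solved in time $f(m)\,n^{O(m^{1-c})}$.*

Theorem 2 is stated in [14] for binary constraints, with $k$ variables and $O(k)$ constraints. A sharper exponent appears in [5].

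## 3 Percentile Measures

For a bounded random variable $X$, let

$$Q_X(\eta)=\max\{y:\mathbb P[X<y]\le\eta\}\quad(0\le\eta<1),\qquad Q_X(1)=\operatorname{ess\,sup}X.$$

Thus $\eta=0$ is the worst case. A **percentile measure** is a Borel probability measure $\mu$ on $[0,1]$, and its objective is $\rho_\mu(X)=\int Q_X\,d\mu$. A policy is **$\epsilon$-optimal** if $\rho_\mu(V^\pi_{\mathcal M})$ is within $\epsilon$ of the supremum over policies. Throughout, $\epsilon\le1/2$, the measure is fixed, and constants may depend on it.

Put $w(t)=\mu([1-t,1])$ for $t>0$ and $w(0)=0$. For all but at most one $y$, the set $\{\eta:Q_X(\eta)\ge y\}$ has measure $w(\mathbb P[X\ge y])$. By Fubini's theorem, for $X\in[0,1]$,

$$\rho_\mu(X)=\int_0^1 w(\mathbb P[X\ge y])\,dy.\tag{1}$$

If $X$ is uniform on $v_{(1)}\le\dots\le v_{(K)}$, then

$$\rho_\mu(X)=\sum_{j=1}^K\mu_jv_{(j)},\qquad \mu_j=w\Big(1-\frac{j-1}K\Big)-w\Big(1-\frac jK\Big).\tag{2}$$

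Our algorithms assume that $\mu$ is **evaluable**: for rational $t$, $w(t)$ can be computed to within $\zeta$ in time polynomial in $1/\zeta$ and the length of $t$. Our lower bounds do not need this assumption.

Let $\nu$ be the restriction of $\mu$ to $(0,1)$. Let $\omega(\tau)$ be the supremum of $\nu(I)$ over intervals $I$ of length at most $\tau$. We call $\mu$ **Hölder** if $\omega(\tau)=O(\tau^\alpha)$ for some $\alpha>0$; every bounded density qualifies. Each measure has exactly one of three types. The table summarizes Theorems 3–6 for listed priors, with lower bounds conditional on ETH.

| Type | Setting (R) | Setting (T) |
|---|---|---|
| **I.** $\nu$ has a non-increasing density, possibly zero | $\mathrm{poly}(n,1/\epsilon)$ | $\mathrm{poly}(n,1/\epsilon)$ |
| **II.** $\nu$ has no atoms and is not of type I | Polynomial for fixed $\epsilon$, but not fully polynomial. If Hölder, $n^{\tilde O(1/\epsilon^{2})}$, and the power 2 is optimal | NP-hard for some fixed $\epsilon$ |
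| **III.** $\nu$ has an atom | $n^{O(\log n)}$ for fixed $\epsilon$. For small $\epsilon$ the exponent is optimal up to powers of $\log\log n$ | NP-hard for some fixed $\epsilon$ |

Type I includes Conditional Value-at-Risk, the $k$-of-$N$ measures of [10], and mixtures of the worst and best cases. Type II includes trimmed means and the expected median of three draws. Type III includes Value-at-Risk.

## 4 Approximating Robust Policies

The priors in Sections 4–6 are listed. We write $v_i(x)=\langle c_{\mathcal M_i},x\rangle$.

### 4.1 Measures of Type I

We combine the linear program of Ogryczak and Śliwiński [18] with a guess of the best MDP.

**Theorem 3.** *If $\mu$ is evaluable and of type I, an $\epsilon$-optimal policy can be found in time $\mathrm{poly}(n,1/\epsilon)$ in both (R) and (T).*

*Proof.* We have $\mu_1\ge\dots\ge\mu_{K-1}$. Set $b_k=\mu_k-\mu_{k+1}$ for $k<K-1$, and $b_{K-1}=\mu_{K-1}$. The sum of the $k$ smallest entries of $v$ is

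$$S_k(v)=\max_z\Big(kz-\sum_i(z-v_i)_+\Big).$$

By (2), the objective is $\sum_{k<K}b_kS_k(v)+\mu_K\max_iv_i$. Replace its coefficients by nonnegative rationals within $\epsilon/(2K^2)$. This changes the objective by at most $\epsilon/2$ at every point. For each $i$, replacing the maximum by $v_i(x)$ gives a linear program over $\mathcal X$. The best of the $K$ solutions maximizes the rounded objective, and so is $\epsilon$-optimal. $\square$

### 4.2 Arbitrary Measures

Under reward uncertainty, a policy averages the rewards of every MDP with the same weights. A short sample of state–action pairs therefore predicts its value on most MDPs. We guess this sample and search for a policy that matches the prediction.

**Theorem 4.** *Let $\mu$ be evaluable, and let $\tau\in(0,1)$ satisfy either $\omega(\tau)\le\epsilon/6$ or $\tau<1/K$. In (R), an $\epsilon$-optimal policy can be found in time $n^{O(\epsilon^{-2}\log(1/(\epsilon\tau)))}$. In particular, the time is*

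1. *polynomial for each fixed $\epsilon$ if $\nu$ has no atoms;*
2. *$n^{O(\epsilon^{-2}\log(1/\epsilon))}$ if $\mu$ is Hölder;*
3. *$n^{O(\epsilon^{-2}\log(n/\epsilon))}$ for every $\mu$.*

*Proof.* Let $\zeta=1/\lceil6/\epsilon\rceil$ and $k=\lceil\ln(4/(\zeta\tau))/(2\zeta^2)\rceil$. Enumerate all sequences of $k$ state–action pairs, all indices $i_0\le K$, and all multiples $l,l'$ of $\zeta$ in $[0,1]$. Let $Y_i$ be the average reward of the sequence in $\mathcal M_i$. For each choice, solve the linear program

$$\min_{x\in\mathcal X}\ \frac1K\sum_i\big(|v_i(x)-Y_i|-\zeta\big)_+\quad\text{subject to}\quad \min_iv_i(x)\ge l,\quad v_{i_0}(x)\ge l'.$$

Evaluate (2) to within $\zeta$ at each solution, and return the best.

Let $x^*$ be optimal, with values $v^*$. Draw $k$ pairs independently from its time-averaged state–action distribution. By Hoeffding's inequality, $|Y_i-v_i^*|>\zeta$ has probability at most $2e^{-2k\zeta^2}\le\zeta\tau/2$ for each $i$. So for some sequence it occurs for at most a $\zeta\tau/2$ fraction of indices. Take that sequence, let $i_0$ maximize $v^*_i$, and let $l,l'$ be the minimum and maximum of $v^*$, rounded down.

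Then $x^*$ is feasible with cost at most $\zeta\tau/2$. By Markov's inequality, the program's solution $x$ has $|v_i(x)-Y_i|>2\zeta$ for at most a $\tau/2$ fraction of indices. Writing $X=v_i(x)$ and $X^*=v_i^*$ for uniform $i$, we obtain $\mathbb P[X<X^*-3\zeta]\le\tau$. Hence $\mathbb P[X\ge y-3\zeta]\ge\mathbb P[X^*\ge y]-\tau$ for all $y$. Formula (1), applied to the finite measure $\nu$, gives

$$\rho_\nu(X)\ge\rho_\nu(X^*)-3\zeta\,\nu((0,1))-\omega(\tau).$$

If $\tau<1/K$, there are no exceptional indices and the last term can be dropped. The constraints ensure that the quantiles at $0$ and $1$ each fall by at most $\zeta$. The final selection loses at most $2\zeta$, so the total loss is at most $5\zeta+\epsilon/6\le\epsilon$.

There are $(|S||A|)^kK(1+1/\zeta)^2$ programs, which gives the time bound. For the three cases use, respectively, $\omega(\tau)\to0$, $\tau=\epsilon^{O(1)}$, and $\tau=1/(2K)$. $\square$

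## 5 Measures That Violate Monotonicity

We now prove hardness for every measure outside type I. Let $\Phi$ be the standard normal distribution function.

### 5.1 Windows

Padding a list lets us isolate an interval of percentiles. Take a list of $K$ MDPs and a width $h=1/J$, where $J\ge2$ is an integer. A **shift** is a multiple $\theta$ of $h/K$ with $0\le\theta<1-h$. Extend the list to $JK$ members by adding $\theta JK$ MDPs whose rewards are all 0, and filling the rest with MDPs whose rewards are all 1. The new members copy the dynamics of an original one.

If a policy has random value $X$ on the original list, its objective on the padded list is

$$\mu([\theta+h,1])+W_\theta(X),\qquad W_\theta(X)=\int_{[\theta,\theta+h)}Q_X\Big(\frac{\eta-\theta}h\Big)\,d\mu(\eta).\tag{3}$$

The first term does not depend on the policy. We begin by finding a window that rewards Gaussian noise.

**Proposition 1.** *If $\mu$ is not of type I, there are $h=1/J$ and a real $\theta^*\in(0,1-h)$ such that*

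$$B(\eta)=|\eta-\theta^*|^{-1/2}+|\eta-\theta^*-h|^{-1/2}$$

*is $\mu$-integrable and*

$$\kappa:=\int_{(\theta^*,\theta^*+h)}\Phi^{-1}\Big(\frac{\eta-\theta^*}h\Big)\,d\mu(\eta)>0.$$

*Proof.* Write $\kappa(\theta,h)$ for this integral at position $\theta$. For each $h$, Fubini's theorem shows that for Lebesgue-almost every $\theta$ the corresponding $B$ is integrable and $\kappa(\theta,h)$ converges absolutely. If the proposition fails, then $\kappa(\theta,1/J)\le0$ for every $J\ge2$ and almost every $\theta\in(0,1-1/J)$.

Let $\psi\ge0$ be smooth with compact support in $(0,1)$. For $J$ large enough, the support lies in $(0,1-h)$. Using Fubini's theorem and $\int_0^1\Phi^{-1}=0$,

$$0\ge\frac1{h^2}\int\psi(\theta)\kappa(\theta,h)\,d\theta=\int\!\!\int_0^1\frac{\psi(\eta-ht)-\psi(\eta)}h\,\Phi^{-1}(t)\,dt\,d\mu(\eta).$$

The difference quotient is bounded by $\|\psi'\|_\infty$. As $J\to\infty$, the right side therefore tends to

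$$-\Big(\int_0^1t\,\Phi^{-1}(t)\,dt\Big)\int\psi'\,d\mu.$$

The first integral equals $\int_0^1(t-\frac12)\Phi^{-1}(t)\,dt>0$. Thus $\int\psi'\,d\mu\ge0$.

For $F(t)=\mu([0,t])$, this says $\int F\psi''\,dt\le0$ for every such $\psi$. So $F$ agrees almost everywhere on $(0,1)$ with a concave function, and by right-continuity it agrees everywhere. A concave function is locally absolutely continuous with non-increasing derivative. Hence $\mu$ is of type I, a contradiction. $\square$

Fix these $h$, $\theta^*$ and $\kappa$. A list cannot produce an exact Gaussian, and $\theta^*$ need not be a shift. The integrability of $B$ handles both problems, even when $\mu$ is singular.

**Proposition 2.** *For every $\gamma>0$ there is an integer $L\ge2$ with the following property. Let $Z=\sum_iX_i$ be a finite sum of random variables on a uniform space of $K\ge L$ points. Suppose the $X_i$ are $L$-wise independent with mean zero, $|X_i|\le L^{-1/2}$, and $\sigma^2=\mathbb EZ^2\le1$. If $\theta$ is the largest multiple of $h/K$ not exceeding $\theta^*$, then*

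$$|W_\theta(Z)-\kappa\sigma|\le\gamma.$$

*Proof.* Suppose there is a counterexample $(Z_L,\sigma_L,\theta_L)$ for every $L$. Then $\theta_L\to\theta^*$. Pass to a subsequence along which $\sigma_L\to\sigma$.

The first $L$ moments of $Z_L$ are those of a fully independent sum. For fixed $r\ge3$, the $r$-th cumulant of that sum has absolute value at most

$$C_r\sum_i\mathbb E|X_i|^r\le C_rL^{-(r-2)/2},$$

where $C_r$ depends only on $r$. This tends to zero. By the method of moments, $Z_L$ converges in distribution to a centered Gaussian of variance $\sigma^2$, possibly zero. So $Q_{Z_L}\to\sigma\Phi^{-1}$ on $(0,1)$. The convergence is locally uniform, because the functions are monotone and the limit is continuous.

Extend the integrand of $W_{\theta_L}(Z_L)$ by zero outside its window. It converges to $\sigma\Phi^{-1}((\eta-\theta^*)/h)$ on $(\theta^*,\theta^*+h)$, and to zero outside the closure of that interval. The two endpoints have measure zero, since $B$ is integrable.

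It remains to dominate the integrand. Fix $L$ and let $z_{(1)}\le\dots\le z_{(K)}$ be the values of $Z_L$. Their squares sum to at most $K$. Considering the two possible signs of $z_{(j)}$ gives

$$z_{(j)}^2\le\max\Big\{\frac Kj,\ \frac K{K-j+1}\Big\}.$$

The integrand equals $z_{(j)}$ on $[\theta_L+(j-1)h/K,\ \theta_L+jh/K)$. On this interval,

$$|\eta-\theta^*|\le\frac{jh}K,\qquad|\eta-\theta^*-h|\le\frac{2(K-j+1)h}K.$$

Since $2h\le1$, we get $|z_{(j)}|\le B(\eta)$. By dominated convergence, $W_{\theta_L}(Z_L)\to\kappa\sigma$. This contradicts $|W_{\theta_L}(Z_L)-\kappa\sigma_L|>\gamma$. $\square$

### 5.2 Agreement as Variance

We encode labels by random signs. This device, combined with a central limit theorem, is familiar from hardness proofs for norm maximization [8].

Take an agreement instance, a sequence of edges $e_1,\dots,e_N$, and signs $\xi_{j,\lambda}\in\{\pm1\}$ for $j\le N$ and $\lambda\in\Sigma$. They define a one-step MDP whose states are the vertices. To draw the initial state $u$, choose $j$ uniformly and then a uniform endpoint of $e_j$. The reward is

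$$R(u,a)=\mathbb E\Big[\tfrac12\big(1+\xi_{j,f_{e_j,u}(a)}\big)\ \Big|\ u\Big],$$

where the expectation is over $j$. States that cannot occur get reward zero.

For a policy $\pi$, let $p_{e,u}$ be the distribution of $f_{e,u}(a)$ when $a\sim\pi(\cdot\mid u)$. For $e=\{u,v\}$, put $q_e=(p_{e,u}+p_{e,v})/2$. The value of $\pi$ is

$$V^\pi=\frac12+\frac{Z_\pi}{2\sqrt N},\qquad Z_\pi=\frac1{\sqrt N}\sum_{j=1}^N\sum_{\lambda\in\Sigma}q_{e_j}(\lambda)\,\xi_{j,\lambda}.\tag{4}$$

Define $\sigma_\pi^2=\frac1m\sum_e\|q_e\|_2^2\le1$. A satisfying assignment has $\sigma_\pi=1$. Conversely,

$$\|q_e\|_2^2\le\tfrac12\big(1+\langle p_{e,u},p_{e,v}\rangle\big),$$

and the inner product is the probability that independent draws from $\pi$ satisfy $e$. The method of conditional expectations therefore turns any policy, in polynomial time, into an assignment with

$$\text{fraction of violated edges}\ \le\ 2(1-\sigma_\pi^2).\tag{5}$$

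Given $L$, we form two lists of these MDPs.

**The Reward List.** Repeat each edge $L$ times if necessary, so that $m\ge L$. Let $N=m$, and let $e_1,\dots,e_m$ be all the edges. Let $\xi$ range over a sample space of $L$-wise independent uniform signs. Evaluating polynomials of degree less than $L$ over a field of characteristic two gives such a space of size $2^L\le K\le(2m|\Sigma|)^L$. All MDPs in this list have the same dynamics. We view $Z_\pi$ as a sum over pairs $(j,\lambda)$.

**The Transition List.** Here $\Sigma=\{0,1\}$. Let $N=L$, and list all $K=(4m)^L$ choices of edges and signs. We view $Z_\pi$ as a sum over $j$ of $L$ independent terms.

On either list, and for every policy, $Z_\pi$ satisfies the hypotheses of Proposition 2 and has variance $\sigma_\pi^2$.

### 5.3 The Lower Bounds

**Theorem 5.** *Let $\mu$ be any percentile measure that is not of type I.*

1. *In (R), even with $H=1$ and $|A|=7$, no algorithm finds $\epsilon$-optimal policies in time $\mathrm{poly}(n,1/\epsilon)$ unless P = NP.*
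2. *In (R), even with $H=1$, ETH excludes time $f(\epsilon)\,n^{O(\epsilon^{-2+c})}$ for every $c>0$ and computable $f$.*
3. *There is $\epsilon_0>0$ such that in (T), even with $H=2$ and a fixed initial state, no polynomial-time algorithm finds $\epsilon_0$-optimal policies unless P = NP.*

*For randomized algorithms that succeed with probability $2/3$, parts 1 and 3 hold with NP = RP in place of P = NP.*

*Proof.* Let $\delta$ come from Theorem 1 or Theorem 2, as appropriate. Take $L$ from Proposition 2 with $\gamma=\kappa\delta/16$. Given a satisfiable agreement instance, build the relevant list. Choose a rational $\epsilon=\Theta(N^{-1/2})$ with $2\sqrt N\epsilon\le\gamma$. For each of the at most $JK$ shifts, pad the list, request an $\epsilon$-optimal policy, and round it as in (5). Return the best assignment.

Since $L$ and $J$ are constants, this makes polynomially many calls on inputs of polynomial size. It uses only $J$, $L$ and a rational lower bound on $\kappa$. It needs no access to $\mu$ or $\theta^*$.

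Consider the shift $\theta$ of Proposition 2. Let $\pi$ be the policy returned for it, and let $\pi^*$ play a satisfying assignment. By (3) and (4),

$$W_\theta(Z_\pi)\ge W_\theta(Z_{\pi^*})-2\sqrt N\epsilon.$$

Applying Proposition 2 to both policies gives $\kappa\sigma_\pi\ge\kappa-3\gamma$. Thus $\sigma_\pi\ge1-3\delta/16$. By (5), the assignment violates at most a $3\delta/4$ fraction of the edges, so we have $\delta$-solved the instance.

For part 1, use the reward list and Theorem 1. Here $1/\epsilon=O(\sqrt m)$. We decide 3-SAT by accepting exactly when the assignment found violates fewer than $\delta m$ edges.

For part 2, use the reward list and Theorem 2. Since $\epsilon=\Theta(m^{-1/2})$, the assumed algorithm $\delta$-solves instances of size $n$ in time $f'(m)\,n^{O(m^{1-c/2})}$ for a computable $f'$. We may assume $c<2$, so this contradicts Theorem 2.

For part 3, use the transition list and Theorem 1. Now $N=L$, so $\epsilon$ is a constant. After padding, prepend a fixed state with zero reward, from which every action leads to the former initial distribution. The first action is independent of the MDP and of the next state, so any dependence of the second action on it can be averaged out. All values are halved, and $\epsilon_0=\epsilon/2$ suffices.

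Finally, the reductions in parts 1 and 3 never accept an unsatisfiable formula, and they need only one particular call to succeed. This gives the randomized statement. $\square$

For every Hölder measure of type II, part 2 shows that the power $\epsilon^{-2}$ in Theorem 4 cannot be lowered.

## 6 Measures with Atoms

An interior atom makes the objective sensitive to a single rank in the list. We use this to exclude polynomial time at a fixed error, even in (R). The construction follows the birthday repetition idea [1], in its partition form [4], and adds a parity check that lets only one MDP per block have high value.

**Theorem 6.** *If $\mu$ is of type III, there are $\epsilon_0,c_1>0$ such that, under ETH, no algorithm finds $\epsilon_0$-optimal policies in (R) in time $n^{O(\log n/(\log\log n)^{c_1})}$. This holds even with $H=1$.*

*Proof.* Take an instance from Theorem 1 and put $\ell=\lceil\sqrt m\rceil$. Split the edges into $\ell$ blocks of at most $\ell$ edges, and number the edges within each block.

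Split the vertices into $C=(2D+3)\ell$ possibly empty classes of size at most $\ell$, so that each class has at most one vertex touching any given block. This can be done greedily. There are at most $2\ell^2$ vertices, so at most $2\ell$ classes are full. A new vertex touches at most $D$ blocks, which rules out at most $2D\ell$ further classes.

*The list.* There is one MDP for each block $y$ and vector $b\in\{0,1\}^\ell$, so $K=\ell2^\ell$. We read $b$ as a proposed label $b_e$ for each edge $e$ of block $y$. The initial distribution is common to all MDPs.

- With probability $1/2$, the state is a uniform class. An action assigns an $a_u$ to each vertex in the class. The reward is 1 if $f_{e,u}(a_u)=b_e$ whenever $u$ is in the class and is an endpoint of an edge $e$ of block $y$.
- With probability $1/2$, the state is a uniform $z\in\{0,1\}^\ell$. An action is a vector $t\in\{0,1\}^\ell$. The reward is 1 if $t_y=\langle b,z\rangle\bmod2$.

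All other rewards are zero. After repeating actions to equalize their number, the list has size $2^{\Theta(\ell)}$. Let $T(\pi)$ be the $\ell$-th largest of the values $V^\pi_{y,b}$.

*Satisfiable instances.* A satisfying assignment determines a label vector $b^y$ for each block, with unused coordinates set to zero. Play this assignment at the classes, and play $t_y=\langle b^y,z\rangle\bmod2$ at each $z$. All $\ell$ MDPs $(y,b^y)$ then have value 1, so $T=1$.

*The converse.* Let $\beta=\delta/(8D(2D+3))\le1/8$, and suppose $T(\pi)>1-\beta$. Distinct vectors $b,b'$ have different parities on half of all $z$, so $V^\pi_{y,b}+V^\pi_{y,b'}\le7/4$. Each block thus has at most one vector of value above $1-\beta$. There are at least $\ell$ such values, so every block $y$ has exactly one such vector $b^y$.

Draw an action from $\pi$ at every class to obtain an assignment. In expectation, fewer than $2\beta C$ classes earn zero in $(y,b^y)$. A violated edge of block $y$ has an endpoint that disagrees with $b^y$, and the class of that endpoint earns zero. Each class accounts for at most $D$ edges of the block. Since $\ell^2\le4m$, the expected number of violated edges is less than $2\beta CD\ell\le\delta m$. By Theorem 1, the formula is satisfiable.

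*Isolating the atom.* Let $\eta_0\in(0,1)$ have mass $\kappa_0>0$. Choose $h=1/J$ so that $[\eta_0-h,\eta_0+h]$ lies in $(0,1)$ and has mass at most $\kappa_0\beta/4$ apart from the atom. There is a shift $\theta$ with

$$\frac{(K-\ell)h}K\le\eta_0-\theta<\frac{(K-\ell+1)h}K.$$

For this shift, every policy satisfies

$$\kappa_0T(\pi)\le W_\theta(V^\pi)\le\kappa_0T(\pi)+\kappa_0\beta/4.$$

Fix a positive rational $\epsilon_0\le\kappa_0\beta/4$. If the formula is satisfiable, an $\epsilon_0$-optimal policy for this padded list has $T(\pi)\ge1-\beta/2$. We can therefore decide the formula by trying all shifts and testing whether some returned policy has $T(\pi)>1-\beta$.

We have $\log n=\Theta(\sqrt m)$. With $c_1=c_0+1$, the assumed algorithm decides 3-SAT in time $2^{O(m/\log^{c_0+1}m)}\,\mathrm{poly}(n_0)=2^{o(n_0)}$, contradicting ETH. $\square$

## 7 Non-Increasing Measures

We return to sampled priors, the model of Chen and Bowling. Call $\mu$ **tractable** if some algorithm, for every sampled prior, finds an $\epsilon$-optimal policy with probability at least $2/3$ in time $\mathrm{poly}(n,1/\epsilon)$. Sampling adds one requirement to monotonicity: the measure cannot put substantial weight on events too rare to observe.

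**Theorem 7.** *Assume NP $\ne$ RP, and let $\mu$ be evaluable. In each of (R) and (T), $\mu$ is tractable if and only if*

$$\mu\text{ has a non-increasing density on }[0,1]\quad\text{and}\quad\mu([0,\tau])=O(\tau^\alpha)\text{ for some }\alpha>0.\tag{6}$$

*When (6) holds, success probability $1-p$ is achievable in time $\mathrm{poly}(n,1/\epsilon,\log(1/p))$, with no complexity assumption.*

*Proof.* Suppose (6) holds. Choose $\tau=\epsilon^{O(1)}$ with $\mu([0,\tau])\le\epsilon/4$. Since the density is non-increasing, $|w(t)-w(t')|\le\epsilon/4$ whenever $|t-t'|\le\tau$.

The events $\{\langle c_{\mathcal M},x\rangle\ge y\}$ are halfspaces in $\mathbb R^d$. By the Vapnik–Chervonenkis theorem [21], $\mathrm{poly}(d,1/\tau,\log(1/p))$ samples estimate all their probabilities to within $\tau$, with probability at least $1-p$. By (1), the empirical objective of every policy is then within $\epsilon/4$ of its true objective. Applying Theorem 3 to the sample with error $\epsilon/2$ gives an $\epsilon$-optimal policy.

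Conversely, suppose $\mu$ is tractable. A listed prior can be sampled, so Theorem 5 shows that $\mu$ is of type I. We show next that $w$ is Hölder continuous on the closed interval $[0,1]$. By the rescaling in Section 2.1, it suffices to use one-step MDPs.

Let $\epsilon$ be a small power of $1/2$. On MDPs of bit length $O(\log(1/\epsilon))$, the algorithm draws at most $\epsilon^{-c}$ samples, for some constant $c$. Suppose that $0<t'-t<\epsilon^c/3$ and $w(t')-w(t)>5\epsilon$. Choose a multiple $r$ of $\epsilon$ with

$$w(t)+2\epsilon<r<w(t')-2\epsilon.$$

Consider one state and two actions. The first has reward 1 with prior probability $t$ and reward 0 otherwise. The second always has reward $r$. Playing the first with probability $x$ has objective $xw(t)+(1-x)r$, so every $\epsilon$-optimal policy has $x<1/2$. With $t'$ in place of $t$, every $\epsilon$-optimal policy has $x>1/2$.

The algorithm thus distinguishes the two priors with advantage at least $1/3$. But the total variation distance between their sample sequences is at most $\epsilon^{-c}(t'-t)<1/3$, a contradiction.

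Hence $w(t')-w(t)\le5\epsilon$ whenever $0<t'-t<\epsilon^c/3$, so $w$ is Hölder continuous with exponent $1/c$. In particular, $\mu$ has no atom at 0 or 1, and $\mu([0,\tau])=O(\tau^{1/c})$. Together with type I, this is (6). $\square$

A piecewise Lipschitz density is bounded, so the measures in Theorem 3 of [10] satisfy (6) with $\alpha=1$. Condition (6) also admits densities with infinitely many jumps, and unbounded ones such as $1/(2\sqrt\eta)$.

## 8 Conclusion

The monotonicity condition of Chen and Bowling is necessary for fully polynomial robust policy optimization, and their smoothness condition can be replaced by an exact condition on the lower tail. Outside the monotone class, uncertain transitions make even a fixed error NP-hard. Uncertain rewards still allow approximation schemes, whose cost depends on whether the measure has an interior atom.

Two quantitative questions remain open. Our bounds on the exponent need not match for type II measures that are not Hölder, and we have not determined the joint dependence on $n$ and $\epsilon$ for type III. Our lower bounds also concern worst-case priors, so structured families of priors may admit more objectives.
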